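# The Structure of Colored Markov Random Fields: A Converse to Color Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Colored Markov Random Field (CMRF) attaches two kinds of independence statements to a graph with lower and upper links. Conditional statements are read from separators, and marginal ones from the absence of monochromatic paths. Both are known to hold for a Gaussian family built from Hodge theory. We study the converse question: which distributions satisfy them? For Markov edge signals on a simplicial complex, with an arbitrary density, color separation is equivalent to a nonlinear form of the chain complex property. It forces an exact tree-like factorization, even in the presence of loops. For Gaussian signals on an arbitrary two-colored graph, we give a complete normal form with three kinds of independent blocks, two of which lie outside the Hodge mechanism. It follows that every Gaussian CMRF can be sampled and whitened in two communication rounds. This is special to two colors: with three, the number of rounds can be proportional to the diameter of the network.

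## I. Introduction

The theory of Markov Random Fields rests on two implications. A density that factorizes over the cliques of a graph satisfies the conditional independences displayed by that graph. Conversely, by the Hammersley–Clifford theorem, a positive density with those independences must factorize [1]. The converse is what turns a qualitative assumption into a statistical model.

Topological Signal Processing studies signals on the edges and higher-order simplices of a complex [2]. In this setting, Marinucci et al. proposed the Simplicial Gaussian Model (SGM) [3] and then Colored Markov Random Fields (CMRFs) [4]. They colored each interaction as lower or upper and proved that, in the SGM, variables joined by no monochromatic path are marginally independent. This is the first implication, for one Gaussian family. A factorization governed by the incidence relations is proposed as a research direction in [3], and the extension to discrete and heavy-tailed signals in [4].

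Several works combine conditional and marginal independence. Gaussian CMRFs are instances of the double Markovian models of [5], which have prescribed zeros in both the covariance and the precision matrix. That work classifies the models whose two graphs share at most three links. The alternating four-cycle, a small CMRF, is decomposed by computer algebra in [6, Ex. 4.1], and chordal doubly sparse examples appear in [7]. In one dimension, banded matrices with banded inverses factor into block-diagonal ones [8], and one-dependent Markov chains are analyzed in [9]. To our knowledge, no converse to color separation is available.

We prove three results. Theorem 1 characterizes the CMRFs on the edges of a simplicial complex, assuming neither Gaussianity nor positivity of the density. Theorem 2 classifies the Gaussian CMRFs on all two-colored graphs: the two colors either act on independent parts of the signal, as in Hodge theory, or anticommute in one of two explicit ways. Theorem 3 applies the classification to distributed sampling and whitening, and shows that the resulting bound fails for three colors.

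## II. Background

**Simplicial Gaussian Model.** Consider a finite 2-dimensional simplicial complex with vertices $\mathcal V$, edges $\mathcal E$ and triangles $\mathcal T$. Its incidence matrices $B_1\in\mathbb R^{\mathcal V\times\mathcal E}$ and $B_2\in\mathbb R^{\mathcal E\times\mathcal T}$ satisfy $B_1B_2=0$. The edge-level SGM has precision matrix
$$\Omega=kI-B_1^\top\operatorname{diag}(d_{\mathcal V})B_1-B_2\operatorname{diag}(d_{\mathcal T})B_2^\top .\tag{1}$$
A vertex or triangle is *active* if its coefficient is nonzero. We make no assumption on the homology of the complex.

**Colored graphs.** A two-colored graph $G=(\mathcal N,\mathcal L_d\cup\mathcal L_u)$ has a finite node set, lower links $\mathcal L_d$ and upper links $\mathcal L_u$. A link may have both colors. We call $G$ *simplicial* if it arises as in [4]: $\mathcal N=\mathcal E$, lower links join edges sharing an active vertex, and upper links join edges of a common active triangle.

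**Components and junctions.** The letters $r$ and $s$ denote *lower* and *upper components*, that is, connected components of $(\mathcal N,\mathcal L_d)$ and $(\mathcal N,\mathcal L_u)$. The letter $\ell$ ranges over the disjoint union of the two families. A nonempty intersection $c=r\cap s$ is a *junction*. The junctions partition $\mathcal N$. Two node sets are *color separated* if no component meets both.

**CMRFs.** A random vector $x=(x_i)_{i\in\mathcal N}$ is *Markov* on $G$ if $x_{\mathcal A}\perp\!\!\!\perp x_{\mathcal B}\mid x_{\mathcal S}$ whenever the three sets are disjoint and $\mathcal S$ meets every path from $\mathcal A$ to $\mathcal B$. It satisfies *color separation* if $x_{\mathcal A}\perp\!\!\!\perp x_{\mathcal B}$ whenever $\mathcal A$ and $\mathcal B$ are color separated. We call $x$ a *CMRF on $G$* if both properties hold. In this language, [4, Thm. 1] states that (1) defines a CMRF.

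**Additive matrices.** Consider a matrix, possibly rectangular, each of whose indices is assigned to a junction. It is *lower* if its nonzero entries only join indices in the same lower component, and *upper* in the analogous case. It is *junction-wise* if it is both, and *additive* if it is the sum of a lower and an upper matrix. Thus a matrix is additive exactly when it vanishes on color separated pairs. Multiplication by junction-wise matrices preserves each of these classes.

All Gaussian vectors below are centered, with covariance $\Sigma\succ0$ and precision $\Omega=\Sigma^{-1}$. We call $\Omega$ *doubly additive* if $\Omega$ and $\Sigma$ are both additive. The Gaussian CMRFs on $G$ correspond exactly to the doubly additive matrices that vanish on unlinked pairs of distinct nodes.

## III. Factorization of Edge Signals

In this section each variable takes values in a standard Borel space. Densities refer to a product of $\sigma$-finite measures, and $p_{\mathcal A}$ is the marginal density of $x_{\mathcal A}$, with $p_\emptyset=1$ and $0/0=0$.

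**Hodge factorization.** Let $\mu=\bigotimes_c\mu_c$ be a product of probability measures, one for each junction. Write $\mu_c[f]$ for the integral of $f$ over $x_c$ with the other variables fixed, and $\mu_{\mathcal C}[f]$ for the integral over a set $\mathcal C$ of junctions. For each component let $\rho_\ell(x_\ell)\ge0$ have $\mu$-integral one. The *chain condition* requires that, at every junction $c=r\cap s$,
$$\mu_c[\rho_r\rho_s]=\mu_c[\rho_r]\,\mu_c[\rho_s]\qquad\mu\text{-a.e.}\tag{2}$$
A law has a *Hodge factorization* if it equals $\prod_\ell\rho_\ell\,d\mu$ for some $\mu$ and $\rho_\ell$ satisfying (2).

**Lemma 1.** *On any two-colored graph, (2) implies that for every set $\mathcal C$ of junctions*
$$\mu_{\mathcal C}\Big[\prod_\ell\rho_\ell\Big]=\prod_\ell\mu_{\mathcal C}[\rho_\ell]\qquad\mu\text{-a.e.}\tag{3}$$
*Moreover, $\prod_\ell\rho_\ell\,d\mu$ is a probability measure. It satisfies color separation, and $x_{r\setminus c}\perp\!\!\!\perp x_{s\setminus c}\mid x_c$ at every junction $c=r\cap s$.*

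*Proof.* We use induction on $|\mathcal C|$. Assume (3) and add a junction $c=r\cap s\notin\mathcal C$. Only the factors of $r$ and $s$ depend on $x_c$. Since $r\setminus c$ and $s\setminus c$ are disjoint, Tonelli's theorem and (2) give
$$\mu_c\big[\mu_{\mathcal C}[\rho_r]\,\mu_{\mathcal C}[\rho_s]\big]=\mu_{\mathcal C}\big[\mu_c[\rho_r\rho_s]\big]=\mu_{\mathcal C\cup\{c\}}[\rho_r]\;\mu_{\mathcal C\cup\{c\}}[\rho_s].$$
This proves (3). Taking all junctions shows that the total mass is one.

Color separated sets remain so when enlarged to unions of junctions. Integrate out all other junctions. No factor in (3) then involves both sets, so they are independent. If instead we integrate out the junctions outside $r\cup s$, every factor depends only on $x_r$ or only on $x_s$. This gives the last claim. ∎

The converse uses one geometric property of simplicial complexes. Call a lower component *trivial* if it has a single node.

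**Lemma 2.** *In a simplicial graph, no link joins two distinct nontrivial lower components.*

*Proof.* Such a link would be upper, so it would join edges $uv$ and $uw$ of a triangle. Each of these edges has a lower link, hence an active endpoint. If $u$ is active, they are joined by a lower link. Otherwise $v$ and $w$ are active, and $vw$ has lower links to both. In either case they lie in the same lower component. ∎

**Theorem 1.** *Let $G$ be simplicial, and let $x$ be Markov on $G$ with density $p$. The following are equivalent:*

1. *$x$ satisfies color separation.*
2. *The law of $x$ has a Hodge factorization.*
3. *The law of $x$ has the Hodge factorization in which $\mu_c$ is the law of $x_c$ and $\rho_\ell=p_\ell/\prod_{c\subseteq\ell}p_c$. In particular, almost everywhere,*
$$p=\frac{\prod_r p_r\,\prod_s p_s}{\prod_c p_c}.\tag{4}$$

*Proof.* Clearly 3) implies 2), and 2) implies 1) by Lemma 1. Assume 1).

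Let $\mathcal R$ be the family of nontrivial lower components, let $b$ be the union of the trivial ones, and put $b_s=b\cap s$. By Lemma 2, every link leaving a member of $\mathcal R$ is an upper link ending in $b$. The Markov property therefore gives:

(F1) The vectors $x_r$, $r\in\mathcal R$, are mutually independent given $x_b$.

The sets $s$ and $b\setminus b_s$ are color separated, which gives:

(F2) $x_s\perp\!\!\!\perp x_{b\setminus b_s}$ for every $s$.

Fix $r\in\mathcal R$ and any $s$, and write $c=r\cap s$, here allowed to be empty. Every link leaving $r\setminus c$ ends in $c\cup(b\setminus b_s)$. Hence $x_{s\setminus c}\perp\!\!\!\perp x_{r\setminus c}\mid(x_c,x_{b\setminus b_s})$. By (F2), also $x_{s\setminus c}\perp\!\!\!\perp x_{b\setminus b_s}\mid x_c$. The contraction rule of conditional independence combines these into
$$x_{s\setminus c}\perp\!\!\!\perp(x_{r\setminus c},x_{b\setminus b_s})\mid x_c.\tag{5}$$

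Take $\mu$ and $\rho_\ell$ as in 3), so that $\rho_\ell$ is the density of $x_\ell$ relative to $\mu$. We check (2) at a junction $c=r\cap s$. If $r$ is trivial, then $\rho_r=1$ $\mu$-a.e. and there is nothing to prove. Otherwise, (5) shows that $x_{r\cup s}$ has $\mu$-density $\rho_r\rho_s$. So $\mu_c[\rho_r\rho_s]$ is the joint $\mu$-density of $x_{r\setminus c}$ and $x_{s\setminus c}$. These vectors are independent by color separation, with $\mu$-densities $\mu_c[\rho_r]$ and $\mu_c[\rho_s]$. This is (2).

It remains to prove (4). We first work almost everywhere on $\{p>0\}$. By (F2), $p_b=\prod_sp_{b_s}$. For $r\in\mathcal R$, (5) and the chain rule give $p(x_b\mid x_r)=\prod_sp(x_{b_s}\mid x_{r\cap s})$. Using (F1) and Bayes' rule,
$$p=p_b\prod_{r\in\mathcal R}p(x_r\mid x_b)=\prod_{r\in\mathcal R}p_r\;\prod_s\Big(p_{b_s}\prod_{r\in\mathcal R}\frac{p(x_{r\cap s}\mid x_{b_s})}{p_{r\cap s}}\Big).\tag{6}$$
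By (F2), the law of $x_s$ given $x_b$ depends only on $x_{b_s}$. Together with (F1), this yields
$$p_s=p_{b_s}\prod_{r\in\mathcal R}p(x_{r\cap s}\mid x_{b_s}).$$
Substituting into (6) gives (4), since each trivial component cancels against its own junction.

Finally, the right side of (4) integrates to one by Lemma 1. It agrees with $p$ on $\{p>0\}$, so it vanishes almost everywhere else. ∎

Equation (4) is the Bethe formula, which is exact on trees and in general only an approximation when there are loops [10]. Here it is exact however the components overlap. By (3), the marginal of a component is obtained from a single message sent by each component that meets it.

**The nonlinear chain complex.** At a junction, consider the following maps between centered square-integrable functions:
$$\partial_2h=\mathbb E[h(x_{s\setminus c})\mid x_c],\qquad\partial_1g=\mathbb E[g(x_c)\mid x_{r\setminus c}].$$
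With the factors in 3), $\mathbb E[f\,\partial_1\partial_2h]=\int fh\,\rho_r\rho_s\,d\mu$ for $f=f(x_{r\setminus c})$. Hence (2) says exactly that $\partial_1\partial_2=0$. The chain complex property, an assumption in [4], is thus forced by the independence statements.

**Heavy-tailed and discrete signals.** Let $\mu$ be white Gaussian noise, and consider
$$\prod_{v\text{ active}}\psi_v\big((B_1x)_v\big)\prod_{t\text{ active}}\psi_t\big((B_2^\top x)_t\big)\,d\mu .$$
The potentials are any nonnegative functions whose product over each component can be normalized, which allows heavy tails. They are supported on cliques, so the law is Markov. A divergence in $r$ and a curl in $s$ overlap only in $c=r\cap s$. Their restrictions to $c$ are orthogonal because $B_1B_2=0$. The two families of linear forms are therefore independent under $\mu_c$, and (2) holds.

The same construction works for flows modulo any sufficiently large prime, with $\mu$ uniform. The ranks of the two families add over $\mathbb Q$, hence modulo that prime, which again gives independence.

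For Gaussian signals, Theorem 1 recovers the algebraic form of (1), with $kI$ replaced by a metric on each junction.

**Corollary 1.** *A Gaussian vector that is Markov on a simplicial graph is a CMRF if and only if*
$$\Omega=K-A-B,\qquad AK^{-1}B=0,$$
*with $K\succ0$ junction-wise, $A\succeq0$ lower and $B\succeq0$ upper. In that case, a junction-wise change of basis splits it into two independent vectors, one with lower and one with upper precision matrix.*

*Proof.* Let $x$ be a CMRF, and change basis so that $\Sigma_{cc}=I$ for every $c$. By Theorem 1 and Lemma 1, $x_{r\setminus c}$ and $x_{s\setminus c}$ are independent both marginally and given $x_c$. Thus $\Sigma_{r\setminus c,c}\Sigma_{c,s\setminus c}=0$.

We can therefore rotate $x_c$ into $(y_c,z_c)$, with $y_c$ uncorrelated with $x_{s\setminus c}$ and $z_c$ uncorrelated with $x_{r\setminus c}$. Then $y=(y_c)_c$ and $z=(z_c)_c$ are independent, $\Omega_y$ is lower, and $\Omega_z$ is upper. For large $k$, take $K=kI$, $A=(kI-\Omega_y)\oplus0$ and $B=0\oplus(kI-\Omega_z)$, and undo the change of basis.

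Conversely, a junction-wise congruence reduces to $K=I$. Then $\Sigma=(I-A)^{-1}+(I-B)^{-1}-I$, as in [4], and this matrix is additive. ∎

## IV. Classification of Gaussian Colored Markov Random Fields

We now allow any two-colored graph. Lemma 2 can then fail, and a path that is first lower and then upper can cancel a path with the colors reversed. The next theorem describes all the ways in which this happens. After a junction-wise change of basis, each new coordinate remains assigned to its junction.

**Theorem 2.** *A matrix $\Omega\succ0$ is doubly additive if and only if, for some invertible junction-wise $L$ and after reordering coordinates, $L^\top\Omega L$ is a direct sum of blocks of the following forms:*

1. **Monochromatic:** *a positive definite matrix that is lower or upper.*
2. **Dirac:**
$$\begin{pmatrix}I&-M\\-M^\top&I+M^\top M\end{pmatrix},\qquad M=M_0+M_d+M_u,$$
*where $M_0$ is junction-wise, $M_d$ is lower, $M_u$ is upper, and*
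$$M_dM_u^\top+M_uM_d^\top=0,\qquad M_d^\top M_u+M_u^\top M_d=0.\tag{7}$$
3. **Mirror:** *$e^H+aR$ with $0<a<1$, where $H$ and $R$ are symmetric, one is lower and the other upper, and*
$$R^2=I,\qquad HR+RH=0.$$

*The blocks can be chosen indecomposable under junction-wise congruence. They are then unique up to order and junction-wise congruence.*

Additivity can be written as the vanishing of a double commutator, as in the order-one condition of [11]. The proof extracts from this a twisted derivation, and uses the classical idea that derivations of a semisimple algebra are inner [12]. The square of the implementing operator turns out to be a scalar, whose value selects the normal form.

*Proof.* **Sufficiency.** The monochromatic case is clear. A Dirac block is positive definite, with inverse
$$\begin{pmatrix}I+MM^\top&M\\M^\top&I\end{pmatrix}.\tag{8}$$
Both matrices are additive by (7). In a mirror block, $Re^{\tau H}=e^{-\tau H}R$ for all real $\tau$. Hence
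$$e^H+aR=e^{H/2}(I+aR)e^{H/2}\succ0,\qquad(e^H+aR)^{-1}=\frac{e^{-H}-aR}{1-a^2},\tag{9}$$
so the block is doubly additive. Direct sums and junction-wise congruences preserve this property.

We prove necessity in six steps.

**Step 1: operator identities.** Use the inner product $\langle x,y\rangle=x^\top\Omega y$, with adjoint $X^*=\Sigma X^\top\Omega$. Let $E_r$ and $F_s$ be the coordinate projections onto the lower and upper components. Define
$$P_r=E_r-E_r^*,\qquad Q_s=F_s-F_s^*,\qquad S_r=E_r+E_r^*.$$
Identities written without subscripts hold for all $r$ and $s$. We have $[E,F]=[E^*,F^*]=0$.

The $(i,j)$ entry of $[E,[F,X]]$ is $(E_{ii}-E_{jj})(F_{ii}-F_{jj})X_{ij}$. So this double commutator vanishes for $X=\Omega$ and $X=\Sigma$. Multiplying the first by $\Sigma$ on the left and the second by $\Omega$ on the right gives
$$E^*F^*-E^*F-F^*E+EF=0,\qquad EF-EF^*-FE^*+E^*F^*=0.$$
Regrouping the terms,
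$$PF=F^*P,\quad PF^*=FP,\quad QE=E^*Q,\quad QE^*=EQ.\tag{10}$$
Since $[S,F]=[E^*,Q]$ and $[S,F^*]=-[E,Q]$, it follows that
$$[S,F]=[S,F^*]=QP.\tag{11}$$

**Step 2: reduction to one block.** Call a subspace *invariant* if all $E,F,E^*,F^*$ preserve it. Its orthogonal complement is then invariant too. Both are preserved by the junction projections $EF$, so they split the coordinate space of each junction. Adapted bases give a junction-wise $L$ for which $L^\top\Omega L$ is a direct sum of two doubly additive blocks. Conversely, every such splitting comes from an invariant subspace.

Indecomposable blocks thus correspond to simple modules over the algebra generated by $E,F,E^*,F^*$. On a simple module, a self-adjoint operator commuting with these generators is scalar, because its eigenspaces are invariant. Any isomorphism $T$ between simple summands therefore has $T^*T$ scalar, and after rescaling it is a junction-wise isometry. Uniqueness now follows from the Jordan–Hölder theorem.

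From here on, assume that there is no nonzero proper invariant subspace. If all $P_r$ vanish, then $\Omega$ commutes with every $E_r$ and is lower. If all $Q_s$ vanish, it is upper. Assume that neither happens.

**Step 3: a twisted derivation.** The sum of the images of the $P_r$ is preserved by $F$ and $F^*$, by (10). It is also preserved by $E$ and $E^*=E-P$, because
$$E_{r'}P_r=\mathbb 1_{\{r=r'\}}P_r-P_{r'}E_r^*.$$
Hence it is the whole space, and $N=\sum_rP_rP_r^*=-\sum_rP_r^2$ is invertible.

Let $\mathfrak A$ be the algebra generated by all $F_s$ and $F_s^*$. For each $X\in\mathfrak A$ there are unique $\theta(X),\delta(X)\in\mathfrak A$ such that, for every $r$,
$$P_rX=\theta(X)P_r,\qquad[S_r,X]=\delta(X)P_r.\tag{12}$$
Existence follows from (10) and (11) by induction on words. Uniqueness holds because the images of the $P_r$ span the space.

The map $\theta$ is an automorphism exchanging $F_s$ and $F_s^*$. It is therefore an involution that commutes with taking adjoints, and $N$ commutes with $\mathfrak A$. The map $\delta$ is linear and satisfies
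$$\delta(XX')=\delta(X)\theta(X')+X\delta(X'),\qquad\delta(F)=\delta(F^*)=Q.\tag{13}$$

Multiply the second identity in (12) by $P_r$ on the right, use $XP_r=P_r\theta(X)$, and sum over $r$. This shows that $Y=(\sum_rS_rP_r)N^{-1}$ solves
$$\delta(X)=XY-Y\theta(X)\qquad\text{for all }X\in\mathfrak A.\tag{14}$$
Since $\mathfrak A$ is closed under adjoints, the orthogonal projection onto $\mathfrak A$ for the inner product $\operatorname{tr}(X^*X')$ commutes with left and right multiplication by $\mathfrak A$. Applying it to (14), we obtain a solution $Y\in\mathfrak A$.

Both sides of (14) obey the product rule in (13). So (14) is equivalent to its instances on the generators:
$$FY-YF^*=Q,\qquad F^*Y-YF=Q.\tag{15}$$
As $Q^*=\theta(Q)=-Q$, the solutions of (15) in $\mathfrak A$ are preserved by the commuting involutions $Y\mapsto Y^*$ and $Y\mapsto-\theta(Y)$. Averaging, we may assume
$$Y=Y^*=-\theta(Y).$$

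**Step 4: the square of $Y$ is scalar.** Subtracting the equations in (15) gives $QY+YQ=0$. Consequently
$$FY^2=(YF^*+Q)Y=Y(YF+Q)+QY=Y^2F.$$
Taking adjoints, $Y^2$ also commutes with $F^*$. Moreover $\theta(Y^2)=Y^2$, and $\delta(Y^2)=0$ by (14). By (12), $Y^2$ commutes with $P$ and $S$, hence with $E$ and $E^*$. Since $Y$ is self-adjoint, and nonzero by (15), we conclude that
$$Y^2=\phi^2I\quad\text{for some }\phi>0.$$

With $X=Y$, equations (12) and (14) give $PY=-YP$ and $[S,Y]=2\phi^2P$. Substituting $E=(S+P)/2$ and $E^*=(S-P)/2$, we obtain
$$EY-YE^*=\phi^2P,\qquad E^*Y-YE=\phi^2P.\tag{16}$$
The equations (15) can be rewritten as $F(I-Y)=(I-Y)F^*$ and $F^*(I+Y)=(I+Y)F$. The equations (16) have the same form, with $Y/\phi^2$ in place of $Y$. Recalling that $F^*=\Sigma F\Omega$ and $E^*=\Sigma E\Omega$, we find:
$$\begin{aligned}&\Omega(I+Y)\ \text{ and }\ (I-Y)\Sigma&&\text{are upper},\\&\Omega(\phi^2I+Y)\ \text{ and }\ (\phi^2I-Y)\Sigma&&\text{are lower}.\end{aligned}\tag{17}$$
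All four matrices are symmetric, since $Y=Y^*$.

**Step 5: the case $\phi\neq1$.** By (17), $\Omega=A+B$, where
$$A=\frac{\Omega(\phi^2I+Y)}{\phi^2-1}\ \text{ is lower},\qquad B=\frac{\Omega(I+Y)}{1-\phi^2}\ \text{ is upper}.$$
The eigenvalues of $Y$ lie in $\{\pm\phi\}$. So both matrices are invertible, with $A\succ0$ if $\phi>1$ and $B\succ0$ if $\phi<1$. The identity $\phi^2I+Y=Y(I+Y)$ gives $B^{-1}A=-Y$.

Suppose $\phi>1$. The other case is the same with the colors exchanged and $a=\phi$. Put $a=1/\phi$ and $R=B/a$. Then $(A^{-1}R)^2=I$, so
$$\Omega=A+aR,\qquad RA^{-1}R=A.\tag{18}$$
These relations are preserved by a simultaneous junction-wise congruence.

The matrices $C=\sum_sF_sAF_s$ and $C'=\sum_sF_sA^{-1}F_s$ are junction-wise and positive definite. A congruence by $L$ sends them to $L^\top CL$ and $L^{-1}C'L^{-\top}$. First make $C=I$, and then take $L$ to be the fourth root of the resulting $C'$. In these coordinates $C=C'$.

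Since $R$ commutes with each $F_s$, (18) now gives $RCR=C$. If $Rv=\lambda v$ with $v\ne0$, then $\lambda^2v^\top Cv=v^\top Cv$, so $\lambda=\pm1$. As $R$ is symmetric, $R^2=I$. The matrix $H=\log A$ is lower, and taking logarithms in (18) gives $RHR=-H$. Thus $\Omega$ is a mirror block.

**Step 6: the case $\phi=1$.** The operator $\Pi=(I-Y)/2$ is an orthogonal projection for our inner product. By (17), $\Omega(I-\Pi)$ and $\Pi\Sigma$ are junction-wise. Therefore $\operatorname{im}\Pi=\ker\Omega(I-\Pi)$ is a direct sum of subspaces of the junctions.

Choose junction-wise coordinates $(u,v)$ in which $\operatorname{im}\Pi=\{v=0\}$. Then $\Pi=(\Omega_{uu}^{-1}\oplus0)\,\Omega$, and so
$$\Pi\Sigma=\Omega_{uu}^{-1}\oplus0,\qquad\Omega(I-\Pi)=0\oplus(\Omega_{vv}-\Omega_{vu}\Omega_{uu}^{-1}\Omega_{uv}).$$
Thus $\Omega_{uu}$ and its Schur complement are junction-wise. A further junction-wise congruence makes both equal to the identity. Now $\Omega$ has the shape in 2), with $M=-\Omega_{uv}$, and $\Sigma$ is given by (8). In particular, $M$, $MM^\top$ and $M^\top M$ are additive.

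Let $M_0$ collect the entries of $M$ within junctions, and let $M_d$ and $M_u$ collect the remaining lower and upper entries. The left sides of (7) are supported on color separated pairs. Indeed, in each product one factor changes only the upper component and the other changes only the lower component. All other terms of $MM^\top$ and $M^\top M$ are additive. Hence (7) holds, and $\Omega$ is a Dirac block. ∎

By Corollary 1, only monochromatic blocks are needed on simplicial graphs. The other two forms, which can overlap, have simple examples.

**Dirac signals.** A Dirac block is the law of $(Mv+w,v)$, where $v$ and $w$ are independent white noises. Take two complexes with Dirac operators $D_1$ and $D_2$, each the sum of the boundary operator and its transpose. Let $\Gamma$ multiply the $k$-simplices of the first complex by $(-1)^k$. On the product complex, color each interaction by the factor in which it moves. Since $\Gamma D_1=-D_1\Gamma$, the operator $M=D_1\otimes I+\Gamma\otimes D_2$ satisfies (7).

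**Mirror signals.** For any $\Theta\succ0$ and $0<a<1$, the matrix
$$\begin{pmatrix}\Theta&aI\\aI&\Theta^{-1}\end{pmatrix}$$
is a mirror block. Its two layers carry the lower links, and the upper links match corresponding nodes. It couples an arbitrary Gaussian field to the field with covariance and precision exchanged. Its inversion formula is the one familiar from matrix factorizations [13]. The junctions are single nodes, so if $\Theta$ is not diagonal there is no splitting into monochromatic blocks. By Lemma 1 and the proof of Corollary 1, this law then has no Hodge factorization. Hence Theorem 1 does not extend to all two-colored graphs.

## V. Distributed Sampling and Whitening over Colored Markov Random Fields

The case study in [4] estimates a parameter from linear measurements corrupted by CMRF noise. Whitening the noise reduces that problem to ordinary least squares. We ask how much communication whitening and sampling require, for any Gaussian law with the CMRF independences.

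**Communication model.** Each node hosts an agent that knows the model. In one *round*, every agent sends all it knows to the agents in its monochromatic components. In a *$t$-round sampler*, the agents start from independent random seeds, and each outputs a measurable function of what it knows after $t$ rounds. A *$t$-round whitening* is an invertible matrix $W$ with $Wx\sim N(0,I)$ such that agent $i$, starting from $x_i$, can compute $(Wx)_i$ after $t$ rounds. These definitions, and that of a CMRF, apply verbatim to any number of colors.

**Theorem 3.** *The following hold:*

1. *Every Gaussian CMRF with two colors can be written as $x=W_2W_1w$, where $w\sim N(0,I)$ and $W_1,W_2,W_1^{-1},W_2^{-1}$ are additive. It can therefore be sampled exactly, and whitened, in two rounds. On a simplicial graph one round suffices.*
2. *For every positive multiple $n$ of $12$, there is a Gaussian CMRF with three colors on $8n^2$ nodes, with monochromatic components of bounded size, for which every exact sampler and every whitening needs at least $n/44$ rounds.*

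Part 2) uses the positive polynomial of [14] that is not a sum of squares, and Rudin's idea of transferring such an obstruction to trigonometric polynomials [15]. To obtain a Markov field as well, we embed the polynomial in a positive definite matrix with polynomial inverse, in the spirit of Parimala's forms [16].

*Proof.* 1) We factor the covariance of each block in Theorem 2. For a monochromatic block, let $W_1$ be its inverse square root and $W_2=I$. For a Dirac block, take $W_1=\left(\begin{smallmatrix}I&M\\0&I\end{smallmatrix}\right)$ and $W_2=I$, by (8). For a mirror block, take $W_1=(I+aR)^{-1/2}$ and $W_2=e^{-H/2}$, by (9).

Form the direct sums and absorb $L$ into $W_2$. Applying an additive matrix takes one round. On a simplicial graph, Corollary 1 lets us use only monochromatic blocks, so $W_2W_1$ and its inverse are themselves additive.

2\) **Construction.** Let
$$m(\xi,\eta)=1+\xi^4\eta^2+\xi^2\eta^4-\xi^2\eta^2.$$
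This polynomial is not a sum of squares of real polynomials. By its Newton polytope, the polynomials being squared could contain only $1,\xi\eta,\xi^2\eta,\xi\eta^2$, and the coefficient of $\xi^2\eta^2$ would then be nonnegative. On the other hand, direct expansion gives
$$(1+\xi^2)\,m=1+\big(\xi-\xi\eta^2\big)^2+(\xi\eta)^2+(\xi^2\eta^2)^2+(\xi^3\eta)^2.\tag{19}$$
Let $T$ be the real $4\times4$ matrix of left multiplication by the quaternion with coordinates $(\xi-\xi\eta^2,\ \xi\eta,\ \xi^2\eta^2,\ \xi^3\eta)$. By (19), $TT^\top=T^\top T=((1+\xi^2)m-1)I_4$. Hence
$$\Sigma=\begin{pmatrix}mI_4&T\\T^\top&(1+\xi^2)I_4\end{pmatrix},\qquad\Omega=\begin{pmatrix}(1+\xi^2)I_4&-T\\-T^\top&mI_4\end{pmatrix}\tag{20}$$
are mutually inverse. They are positive definite for real $\xi,\eta$, since the Schur complement of $(1+\xi^2)I_4$ is $(1+\xi^2)^{-1}I_4$.

Place eight nodes at each site of the torus $\mathbb Z_n^2$. Let $A_1,A_2$ be its horizontal and vertical adjacency matrices, which are symmetric and commute. For $\lambda>0$, substitute $\xi=\lambda A_1$ and $\eta=\lambda A_2$ in (20). Simultaneous diagonalization shows that the resulting matrices are positive definite and mutually inverse. Both vanish between sites at $\ell^\infty$-distance greater than $4$.

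For $j=0,1,2$, tile the torus by $12\times12$ squares shifted by $(4j,4j)$. Link two nodes with color $j$ if their sites lie in a common square of tiling $j$. Each monochromatic component has $8\cdot144$ nodes. Two sites at distance at most $4$ are cut by at most one tiling in each coordinate, so they share a square of some tiling. Thus $\Omega$ and $\Sigma$ both vanish on unlinked pairs, and they define a CMRF with three colors.

**Lower bound.** Suppose $t<n/44$. In $t$ rounds, information travels a distance of at most $11t\le h$, where $h=n/4-1$.

Given a $t$-round sampler, order the seeds as $\zeta_1,\zeta_2,\dots$ and put
$$\Delta_k=\mathbb E[x\mid\zeta_1,\dots,\zeta_k]-\mathbb E[x\mid\zeta_1,\dots,\zeta_{k-1}].$$
These martingale differences give $\Sigma=\sum_k\operatorname{Cov}(\Delta_k)$. As the seeds are independent, $\Delta_k$ vanishes at nodes farther than $h$ from the $k$-th seed. Given instead a $t$-round whitening, we have $\Omega=W^\top W$, and each row of $W$ is supported in a box of radius $h$.

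Both matrices in (20) have $m$ as a diagonal entry. Restricting to that coordinate, in either case we obtain a finite sum
$$m(\lambda A_1,\lambda A_2)=\sum_jv_jv_j^\top,$$
with each $v_j$ supported in a box of radius $h$. Evaluating these quadratic forms on the normalized Fourier characters gives
$$m(2\lambda\cos\omega_1,2\lambda\cos\omega_2)=\sum_j|g_j(\omega)|^2\tag{21}$$
for $\omega\in(2\pi/n)\mathbb Z^2$, where the $g_j$ are trigonometric polynomials of degree at most $h$ in each variable. Both sides have degree less than $n/2$ in each variable, so (21) holds for all real $\omega$.

Now substitute
$$e^{i\omega_k}=\frac{2\tau_k+i(1-\tau_k^2)}{1+\tau_k^2},\qquad\tau_1=\frac{\xi}{4\lambda},\qquad\tau_2=\frac{\eta}{4\lambda}.$$
Clearing denominators and separating real and imaginary parts shows that
$$(1+\tau_1^2)^{2h}(1+\tau_2^2)^{2h}\;m\Big(\frac{\xi}{1+\tau_1^2},\frac{\eta}{1+\tau_2^2}\Big)\tag{22}$$
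is a sum of squares of real polynomials in $(\xi,\eta)$ of degree at most $4h$.

As $\lambda\to\infty$, the polynomial (22) converges to $m$ pointwise, hence in coefficients. Sums of squares of bounded degree form a closed cone. Indeed, in a basis orthonormal on $[0,1]^2$, the trace of a positive semidefinite Gram matrix equals the integral of the polynomial, so the Gram matrices of a convergent sequence stay bounded.

If (21) held for arbitrarily large $\lambda$, then $m$ would therefore be a sum of squares, which is false. Any sufficiently large $\lambda$ gives the required CMRF. ∎

The graphs in part 2) have diameter of order $n$, so the bound is optimal up to a constant factor. It concerns exact sampling and whitening, and we do not bound the condition numbers of these fields.

## VI. Conclusions

We established converses to the color separation theorem of [4]. On simplicial complexes, the two independence properties force a chain complex at each junction and an exact factorization into component marginals, for any density. On general two-colored graphs, every Gaussian CMRF is built from monochromatic, Dirac and mirror blocks. This gives two-round sampling and whitening, whereas no constant bound holds with three colors.

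Two questions remain open. The first is to describe non-Gaussian CMRFs on graphs where Lemma 2 fails. The second is to find a quantitative form of Theorem 2, which would allow the blocks to be recovered from a sample covariance matrix.
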